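# The Price of Universality in Secret and Deniable Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who must keep his message secret and the receiver's response plausibly deniable can serve all single-crossing receivers optimally with one information structure, provided the baseline has at most one non-monotone message (Cheng, Kim, and Tam, 2026). This paper measures how much of that conclusion survives without the proviso. The *price of universality* is the smallest $P$ such that one feasible structure gives every receiver a $1/P$ share of the gain she could obtain from a feasible structure tailored to her. With $n$ states, we show that its worst case over baselines is $\Theta(n^2)$. With two non-monotone messages, the worst case is $n\cdot 2^{\Theta(\sqrt{\log n})}$ if receivers may have any finite number of actions, and $\Theta(n)$ for a fixed action set. Under secrecy alone, these last two rates remain the worst case when the number of messages is unrestricted, so the quadratic price is due to deniability. The lower bounds come from explicit examples. The upper bounds come from constructions that use neither the prior nor the receiver's utility.

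## 1 Introduction

A reporting protocol is usually designed before anyone knows who will use it. One compliance officer intervenes on slight evidence, while another waits until she is nearly certain. An unconstrained designer can ignore this difference, because revealing the state is best for both. A designer who must protect the source cannot reveal everything, and may have to decide whom the protocol will serve.

Cheng, Kim, and Tam (2026), henceforth CKT, identify a setting in which he need not decide. Their sender correlates a public message with the receiver's baseline message. His message must be independent of the state (*secrecy*), and every action it induces must be justifiable from the baseline message alone (*plausible deniability*). If at most one baseline message has a likelihood that is non-monotone in the state, one feasible structure is best for every receiver with single-crossing preferences. With several such messages, CKT show that their exchange argument can fail, and they recover the conclusion under a sparsity condition. One might still hope that some structure is always nearly best for everyone.

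This paper determines how near one can get. We compare the gain a receiver obtains from a common structure with the gain she would obtain from the feasible structure best suited to her. The price of universality is the worst ratio of the second gain to the first, when the common structure is chosen optimally. CKT's theorem says that the price is one when there is at most one non-monotone message.

We give three lower bounds, where $n$ is the number of states.

- The price can be arbitrarily close to $n-1$, or larger, for a full-support baseline with four messages and strictly monotone likelihood ratios (Proposition 1). With three such messages it is one.
- With one decreasing message and $m$ non-monotone messages, where $2\le m<n/2$, the price can be at least $m(n-2m)$ (Theorem 1). This is about $n^2/8$ for the best $m$, and three actions suffice.
- With only two messages, the price can be at least $n\cdot 2^{(1/2-o(1))\sqrt{\log_2 n}}$ if the number of actions may grow with $n$ (Theorem 2). This exceeds $n$ times any fixed power of $\log n$.

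We then show that these examples are essentially the worst (Theorem 3). Every baseline admits a secret and deniable structure that gives each receiver at least $1/(25n^2)$ of her best gain. More refined bounds match the examples for every number of non-monotone messages, up to constant factors and the constant multiplying $\sqrt{\log n}$.

The results also separate the two constraints. Under secrecy alone, the price is at most $n^{1+o(1)}$ for every baseline. Plausible deniability removes all conflict among receivers when there is at most one non-monotone message, but it nearly squares the worst-case price.

Section 2 presents the model, Section 3 the lower bounds, and Section 4 the matching guarantees. Section 5 discusses the assumptions, and Section 6 concludes. Proofs are collected in the appendix.

### 1.1 Related Literature

The model, the characterization of deniability, and the reduction to signal representations are due to CKT, who build on Shannon (1949) and Green and Stokey (2022). Cavounidis, Furlan, and Georgiadis-Harris (2026) characterize the experiments that are feasible under secrecy alone. They show that maximal ones are random partitions, and they reduce design for a known receiver to a linear program. Strack and Yang (2024) and He, Sandomirskiy, and Tamuz (2026) describe frontiers under other independence constraints. We ask how well one feasible structure can stand in for a whole frontier.

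Similar questions arise in differential privacy, where universally optimal mechanisms exist for counting queries (Ghosh, Roughgarden, and Sundararajan, 2012) but not in general (Brenner and Nissim, 2014). The closest work is Zhang (2026), from whom we take the term "price of universality," with a different normalization. Under local differential privacy, he finds that the best guaranteed share is $1/(n-1)$ for ordered two-action problems and $1/(2^{n-1}-1)$ for arbitrary problems. Proposition 1 and the example in Section 5.1 use the same idea of counting receivers with incompatible needs. The rates in Theorems 1 and 2 come from two features absent from that setting: the deniability constraint and a baseline whose likelihoods vary across states.

Our upper bound uses the ABA-free set families studied by Keszegh and Pálvölgyi (2019). It also uses two standard tools: randomly shifted grids, as in Arora (1998), and the second-moment method for percolation on trees, as in Lyons (1992).

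## 2 The Model

### 2.1 Setup

The states are $\Omega=\{1,\dots,n\}$, with $n\ge2$ and a full-support prior $\mu$. The baseline is $f:\Omega\to\Delta(X)$, with $X$ finite. The sender chooses a finite set $Y$ and a joint structure $h:\Omega\to\Delta(X\times Y)$ whose $X$-marginal is $f$.

A *receiver* has a finite ordered action set $A$ and a utility $u:A\times\Omega\to\mathbb R$. A default action $a_0$, neither the lowest nor the highest, is uniquely optimal under $\mu$. The utility satisfies *single crossing*: for $a'>a$, the sign of $u(a',\omega)-u(a,\omega)$ is nondecreasing in $\omega$. The receiver observes $(x,y)$ and acts optimally. Her *gain* $G_u(h)$ is her expected utility minus the expected utility she would obtain from $x$ alone.

Partition $X$ into three classes. The class $D$ contains the messages whose likelihood $f(x|\cdot)$ is weakly decreasing. The class $I$ contains the other messages whose likelihood is weakly increasing. The class $S$ contains the remaining, *non-monotone*, messages.

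### 2.2 Secrecy and Plausible Deniability

A structure satisfies *secrecy* if the distribution of $y$ does not depend on $\omega$. It satisfies *plausible deniability* if any action that is optimal after $(x,y)$ for some receiver is optimal after $x$ alone for some receiver with the same actions and default.

By CKT's Theorem 1, deniability holds if and only if, for every $y$:

- for $d\in D$, the likelihood $h(d,y|\cdot)$ is weakly decreasing, and is constant if $f(d|\cdot)$ is;
- for $i\in I$, the likelihood $h(i,y|\cdot)$ is weakly increasing.

In particular, the set $\mathcal H^{SPD}$ of secret and deniable structures does not depend on $A$ or $\mu$.

We use CKT's signal-based structures in the following form.

**Definition 1.** A *code* is a random map $\psi:\Omega\to X$ with $\Pr[\psi(\omega)=x]=f(x|\omega)$ for all $\omega$ and $x$. A realization is a *codeword*, and $\psi^{-1}(x)$ is the *cell* of $x$. The code is *deniable* if, almost surely, the cell of each $d\in D$ is a lower set and the cell of each $i\in I$ is an upper set.

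A code defines a structure in which $y$ is the codeword, drawn independently of the state, and $x=\psi(\omega)$. The receiver thus learns which cell contains the state. Every code is secret, and every deniable code belongs to $\mathcal H^{SPD}$. Conversely, every secret structure is Blackwell dominated by a code, and every member of $\mathcal H^{SPD}$ is Blackwell dominated by a deniable code (CKT, Proposition 2 and Theorem 2). We may therefore work with codes throughout.

Let $a_x$ be an optimal action after $x$ alone, and put $r_x(a,\omega)=\mu(\omega)[u(a,\omega)-u(a_x,\omega)]$. The gain from a code is

$$
G_u(\psi)=\mathbb E\sum_{x\in X}F_x\big(\psi^{-1}(x)\big),\qquad F_x(B)=\max_{a\in A}\sum_{\omega\in B}r_x(a,\omega)\ge0. \tag{1}
$$

A mixture of deniable codes is a deniable code, and gains are linear in the mixture.

### 2.3 The Price of Universality

**Definition 2.** The *price of universality* $P(f)$ is the infimum of the numbers $P\ge1$ for which some $h\in\mathcal H^{SPD}$ satisfies

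$$
P\cdot G_u(h)\ge G_u(h')\quad\text{for every }h'\in\mathcal H^{SPD}\text{ and every receiver.}
$$

We write $P_A(f)$ when only receivers with a given action set $A$ are considered. We write $P^{sec}(f)$ and $P_A^{sec}(f)$ when both $h$ and $h'$ range over all secret structures.

Clearly $P_A(f)\le P(f)$. The inequality in the definition says that $h$ dominates, in CKT's order, the lottery that uses $h'$ with probability $1/P$ and otherwise says nothing. A greatest element of $\mathcal H^{SPD}$ satisfies it with $P=1$. CKT's Theorem 3 therefore gives $P(f)=1$ whenever $|S|\le1$.

## 3 The Limits of Universal Communication

All results in this section hold for every full-support prior.

### 3.1 Monotone Likelihood Ratios

CKT's theorem covers every baseline with monotone likelihood ratios and at most three messages. It cannot be extended to four, even approximately.

**Proposition 1.** *For every $n\ge3$ and $\eta>0$, there is a full-support baseline with four messages and strictly monotone likelihood ratios such that $|S|=2$ and, for every $A$, both $P_A(f)$ and $P_A^{sec}(f)$ are at least $n-1-\eta$.*

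In the example, the two middle messages act almost as a fair coin, so the sender can convey about one bit. Receiver $j$ wants to know whether $\omega\ge j$. A tailored bit gives her nearly the value of full information, but one bit answers only one of these $n-1$ questions.

### 3.2 A Quadratic Lower Bound

Single crossing suggests that a cutoff is all the sender has to guess, in which case the price would be of order $n$. Under deniability, he may have to guess a message as well.

**Example 1.** Let $2\le m<n/2$ and $X=\{d,s_1,\dots,s_m\}$. The likelihoods are as follows.

| State | Likelihood of $d$ | Likelihood of $s_k$ |
|---|---|---|
| $1\le\omega\le m$ | $1/m$ | $1-1/m$ if $\omega=k$, otherwise $0$ |
| $m<\omega\le2m$ | $0$ | $1$ if $\omega=m+k$, otherwise $0$ |
| $2m<\omega\le n$ | $0$ | $1/m$ |

The message $d$ is decreasing. Each $s_k$ is non-monotone, since its likelihood is positive at $k$, zero at $k+1$, and one at $m+k$.

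**Theorem 1.** *In Example 1, $P_A(f)\ge m(n-2m)$ for every action set $A$.*

Receiver $(k,j)$ leaves her default only if the cell of $s_k$ is exactly $\{m+k\}\cup\{j,\dots,n\}$. To remove state $k$ from that cell, the sender must assign it the message $d$. Under secrecy alone, he could do so for different $k$ in different codewords. Deniability forces him to do so for all $k$ in the same codewords. As a result, all $m(n-2m)$ receivers compete for one event of probability $1/m$.

### 3.3 Two Non-Monotone Messages

For fixed $m$, Theorem 1 gives a bound that is linear in $n$. Receivers with many actions create a further conflict, even when deniability imposes no restriction.

**Theorem 2.** *Let $b\ge1$ be an integer and let $n\ge2b\cdot2^{4b^2}+4$. There is a baseline with exactly two messages, both non-monotone, such that*

$$
P(f)=P^{sec}(f)\ge\frac{2^b}{4(b+1)}\,n.
$$

*Taking $b$ as large as possible gives $P(f)\ge n\cdot2^{(1/2-o(1))\sqrt{\log_2n}}$.*

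At least half of the states make the sender guess a cutoff, which accounts for the factor $n$. The other states form $b$ layers, and the likelihood of the useful message falls geometrically from one layer to the next. Each action pays off only if the cell contains an entire block of states in every layer.

Receivers differ in whether their blocks are coarse or fine in each layer, which gives $2^b$ profiles. Fine blocks do not cover a coarse one. Coarse blocks do cover fine ones, but they waste likelihood, because a receiver's fine blocks are clustered and she can take only one action. The sender must therefore guess the profile as well.

## 4 Approximately Greatest Communication

### 4.1 Matching Guarantees

Let $b_n=\lceil\sqrt{\log_2n}\,\rceil$ and $\Lambda_n=10\,b_n^3\,32^{b_n}=2^{(5+o(1))\sqrt{\log_2n}}$.

**Theorem 3.** *Let $f$ be any baseline with at most $m$ non-monotone messages, where $m\ge1$, and let $k=\min\{m,n\}$. Then:*

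1. $P(f)\le25n^2$;
2. $P(f)\le50\,n\max\{k,\Lambda_n\}$ *and* $P^{sec}(f)\le50\,n\Lambda_n$;
3. $P_A(f)\le2|A|\,nk$ *and* $P_A^{sec}(f)\le2|A|\,n$ *for every* $A$.

*The codes attaining these bounds depend only on $f$ and, in part 3, on $|A|$.*

Combining this theorem with Section 3 gives the worst-case price.

**Corollary 1.** *As $n\to\infty$, the supremum of the price over baselines is as follows. The implied constants are absolute, except that those in the middle column may depend on $A$.*

| Constraints and baselines | Fixed $A$ | All finite $A$ |
|---|---|---|
| Both constraints, at most one non-monotone message (CKT) | $1$ | $1$ |
| Both constraints, at most $m$ non-monotone messages, $2\le m\le n$ | $\Theta(mn)$ | $\Theta(mn)+n\cdot2^{\Theta(\sqrt{\log n})}$ |
| Both constraints, all baselines | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Secrecy alone, all baselines | $\Theta(n)$ | $n\cdot2^{\Theta(\sqrt{\log n})}$ |

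*For $n\ge6$, both entries in the third row lie between $(n^2-4)/8$ and $25n^2$.*

### 4.2 Sketch of the Proof of Theorem 3

Consider a cell of a tailored code after which the receiver raises her action. Call the lowest state in the cell at which the increase pays off the *pivot*. By single crossing, the payoff from this increase can only rise if we add states above the pivot or remove states below it. Our sender guesses a pivot and then adds and removes states as far as the baseline allows.

Deniability makes the favorable codewords a resource that all messages share, so he must also guess a message. He needs to consider only messages that carry more than half of the non-monotone likelihood in some state, and there are at most $n$ of these.

The remaining difficulty is that a state with small likelihood can be added only rarely. The sender must decide which such states to add together without knowing which combinations the receiver needs. Single crossing restricts those combinations. A family of subsets of an ordered set is *ABA-free* if there are no members $\Delta,\Delta'$ and elements $\omega_1<\omega_2<\omega_3$ with $\omega_1,\omega_3\in\Delta\setminus\Delta'$ and $\omega_2\in\Delta'\setminus\Delta$. After a rearrangement of the tailored code and a rotation of the state order, the sets of states that the receiver needs added or removed form an ABA-free family. One random set then works for all such families.

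**Lemma 1.** *Let $Q$ be an ordered set with at most $n$ elements, let $p_\omega\ge1/n$ for $\omega\in Q$, and let $\kappa=10\,b_n32^{b_n}$. There is a random set $R\subseteq Q$ with $\Pr[\omega\in R]\le\kappa p_\omega$ for all $\omega$ and the following property. Take any ABA-free family with nonnegative weights of total $M\le1$, in which the members containing each $\omega$ have total weight at most $p_\omega$. Then $R$ contains some member with probability at least $M/2$.*

## 5 Discussions

### 5.1 The Role of Single Crossing

Single crossing is what keeps the price polynomial. Take two messages $s$ and $s'$, with $f(s|1)=1$, $f(s|2)=0$, and $f(s|\omega)=1/2$ otherwise. For each nonempty $C\subseteq\{3,\dots,n\}$, consider a decision maker with one alternative to her default. Its prior-weighted advantage is $1$ on $C$, $\tfrac12-|C|$ at state $1$, and $-n$ elsewhere.

She gains only when the cell of $s$ is $\{1\}\cup C$, which a tailored code achieves with probability $1/2$. These events are disjoint across $C$. Without single crossing, the price under secrecy would therefore be at least $(2^{n-2}-1)/2$.

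### 5.2 The Scope of the Bounds

The lower bounds use receivers whose payoffs have sharp thresholds. These receivers belong to the class that defines CKT's dominance order, but they need not have increasing differences. The price may be smaller for narrower classes.

Each price is also measured against its own feasible set. The comparison between the last two rows of Corollary 1 concerns disagreement among receivers, and does not measure the value that deniability costs a known receiver.

We do not determine the leading constant in $\Theta(n^2)$ or the constant in the exponent of $2^{\Theta(\sqrt{\log n})}$. For baselines with monotone likelihood ratios, we show only that the worst-case price lies between $n-1$ and $25n^2$.

## 6 Conclusion

With at most one non-monotone baseline message, a protective protocol can be designed without knowing its user. With two, any common protocol may leave some user a vanishing share of her attainable gain as the number of states grows. Over all baselines, the share that can be guaranteed is of order exactly $1/n^2$. In the worst cases, learning the receiver's preferences is therefore worth almost as much to her as the communication itself.

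# Appendix

## A Proofs for Section 3

Write $r(B)=\sum_{\omega\in B}r(\omega)$. We build receivers from finite ordered families of functions $r_\theta:\Omega\to\mathbb R$ with three properties:

- each $r_\theta$ has nondecreasing sign;
- each difference $r_{\theta'}-r_\theta$ with $\theta<\theta'$ has nondecreasing sign;
- $r_\theta(\Omega)<0$ for every $\theta$.

Set $u(a_0,\cdot)=0$, and give the actions above $a_0$ the utilities $r_\theta/\mu$ in order. Give the actions below $a_0$ a common constant payoff lower than all the others. This defines a receiver. A single function $r$ defines a receiver for any $A$, by giving every action above $a_0$ the utility $r/\mu$.

If in addition $\sum_\omega f(x|\omega)r_\theta(\omega)\le0$ for all $x$ and $\theta$, we may take $a_x=a_0$. Then

$$
F_x(B)=\max\{0,\max_\theta r_\theta(B)\}. \tag{A.1}
$$

### A.1 Proof of Proposition 1

Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ depend only on $n$. Put $\alpha_\omega=\varepsilon4^{-\omega}$ and $\beta_\omega=\varepsilon4^{\omega-n-1}$, and define

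$$
f(d|\omega)=\alpha_\omega,\qquad f(s_\pm|\omega)=(1-\alpha_\omega-\beta_\omega)\left(\tfrac12\pm\varepsilon^2\omega\right),\qquad f(i|\omega)=\beta_\omega.
$$

For small $\varepsilon$, the likelihood ratios of consecutive messages in the order $d,s_-,s_+,i$ are strictly increasing. The sum $\alpha_\omega+\beta_\omega$ exceeds $\varepsilon/4$ at states $1$ and $n$, and is at most $\varepsilon/8$ at state $2$. Hence both $s_\pm$ are more likely at state $2$ than at either extreme, and $S=\{s_-,s_+\}$.

For $j\in\{2,\dots,n\}$, let receiver $j$ have $r(\omega)=-2$ for $\omega<j$, $r(j)=1$, and $r(\omega)=\varepsilon$ for $\omega>j$. Her expected utility from the baseline alone is $O(\varepsilon)$. Her gain from any code is therefore

$$
\Pr[j\text{ is the lowest state in its cell}]+O(\varepsilon).
$$

The sum of these probabilities over $j$ is the expected number of nonempty cells minus one. This is at most $1+O(\varepsilon)$, because a codeword uses $d$ or $i$ with probability $O(\varepsilon)$. Thus every code gives some receiver at most $1/(n-1)+O(\varepsilon)$.

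Now fix $j$. Let $q=\tfrac12-O(\varepsilon)$ be the smallest likelihood of $s_-$ or $s_+$. Put probability $q$ on each of the two codewords that assign one of these messages to all states below $j$ and the other to all remaining states.

Realize the remaining likelihoods on an interval of length $1-2q$, placing the messages from left to right in the order $d,s_-,s_+,i$ in every state. The resulting code is deniable and gives receiver $j$ a gain of $1-O(\varepsilon)$. Taking $\varepsilon$ small proves both bounds. ∎

### A.2 Proof of Theorem 1

For $1\le k\le m$ and $2m<j\le n$, let receiver $(k,j)$ have

$$
r(\omega)=\begin{cases}1&\text{if }\omega\ge j,\\ -(n-j+\tfrac12)&\text{if }\omega=m+k,\\ -n&\text{otherwise.}\end{cases}
$$

This function has nondecreasing sign, and $r(\Omega)<0$. Its likelihood-weighted sum is negative for $d$. For every $s_l$, that sum is at most $(n-j+1)/2-(n-j+\tfrac12)\le0$. Hence (A.1) applies.

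The cell of $d$ contains no state with positive $r$. For $l\ne k$, the cell of $s_l$ contains $m+l$, so its sum is negative. The cell of $s_k$ contains $m+k$, so its sum is positive only on the event

$$
E_{k,j}=\big\{\psi^{-1}(s_k)=\{m+k\}\cup\{j,\dots,n\}\big\}.
$$

On this event the sum is $1/2$. The receiver's gain is therefore $\Pr[E_{k,j}]/2$.

The events $E_{k,j}$ are disjoint, since the cell containing $n$ determines $(k,j)$. On $E_{k,j}$ we have $\psi(k)\ne s_k$, so $\psi(k)=d$. In a deniable code, this implies $\psi(1)=d$. Thus $\sum_{k,j}\Pr[E_{k,j}]\le1/m$, and some receiver has

$$
\Pr[E_{k,j}]\le\frac1m\cdot\frac1{m(n-2m)}.
$$

A tailored deniable code attains $\Pr[E_{k,j}]=1/m$. Always assign $s_l$ to state $m+l$, for each $l$, and fix some $k'\ne k$.

- With probability $1/m$, assign $d$ to states $1,\dots,m$, assign $s_{k'}$ to states $2m+1,\dots,j-1$, and assign $s_k$ to states $j,\dots,n$.
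- Otherwise, assign $s_l$ to each state $l\le m$. To each state above $2m$, assign a uniform choice among the $m-1$ members of $S$ not assigned to it in the first case.

This code has the required marginals, which proves the bound. ∎

### A.3 Proof of Theorem 2

**The baseline.** Let $K=4^b$ and $N=n-2-bK^{2b}\ge n/2$. The messages are $s$ and $s'$. The states, in increasing order, are:

- state $1$, where $s$ has likelihood $1$, and state $2$, where it has likelihood $0$;
- $N$ *cutoff states*, where $s$ has likelihood $1/2$;
- the *layer states* $(z,\ell)$, with $z\in\{0,\dots,K-1\}^{2b}$ and $\ell\in\{1,\dots,b\}$, where $s$ has likelihood $K^{-\ell}/2$.

Layer states are ordered lexicographically by $z$ and then by $\ell$. Both messages are non-monotone, so every code is deniable and $P(f)=P^{sec}(f)$.

**Random trees.** Draw a *profile* $e$ by choosing $e_\ell\in\{2\ell-1,2\ell\}$ uniformly and independently for $\ell=1,\dots,b$. Build a tree $T$ of digit strings, starting from the empty string at level $0$.

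Extend each node at level $\ell-1$ by independent uniform digits until it has length $e_\ell-1$. Call the result a *level-$\ell$ stem*. The children of the node are the $K$ one-digit extensions of this stem. There are $K^{\ell-1}$ stems and $K^\ell$ distinct nodes at level $\ell$. For a leaf $\theta$, that is, a node at level $b$, define

$$
\Delta_\theta=\{(z,\ell): z\text{ begins with the level-}\ell\text{ node on the path to }\theta\}.
$$

**The receivers.** Fix $T$ and a cutoff state $j$. Let $C_\theta$ be the union of $\Delta_\theta$ and the cutoff states from $j$ upward. Its size $q$ does not depend on $\theta$, and $2\le q\le n-2$. Define

$$
\bar r_\theta(\omega)=\begin{cases}\tfrac12-q&\text{if }\omega=1,\\ -n&\text{if }1<\omega<j,\\ \mathbf 1\{\omega\in C_\theta\}&\text{if }\omega\ge j.\end{cases}
$$

We perturb these functions to obtain single crossing. For a string $z$ of any length, let $\varphi(z)=\sum_iz_i(4K)^{-i}\in[0,\tfrac14)$. Set $\varphi(z,\ell)=\varphi(z)$ on layer states and $\varphi=-1$ on the other states. Then $\varphi$ is nondecreasing on $\Omega$. Order the leaves lexicographically, and let

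$$
r_\theta(\omega)=\bar r_\theta(\omega)+\frac{2-(\varphi(\omega)-\varphi(\theta))^2}{4n}.
$$

The perturbation lies in $(0,\tfrac1{2n}]$, so $r_\theta$ is negative below $j$ and positive from $j$ upward.

For $\theta<\theta'$, the perturbation's contribution to $r_{\theta'}-r_\theta$ has the sign of

$$
\varphi(\omega)-\tfrac12\big(\varphi(\theta)+\varphi(\theta')\big). \tag{A.2}
$$

The difference $\bar r_{\theta'}-\bar r_\theta$ is $-1$ on $\Delta_\theta\setminus\Delta_{\theta'}$, is $1$ on $\Delta_{\theta'}\setminus\Delta_\theta$, and is zero elsewhere.

Let $v$ and $v'$ be the first nodes at which the paths to $\theta$ and $\theta'$ differ. Let $\ell$ be their level, and put $\rho=(4K)^{-e_\ell}$. Then $\varphi(v')\ge\varphi(v)+\rho$, and extending either string raises $\varphi$ by less than $\rho/4$. The leaf $\theta$ and all strings occurring in $\Delta_\theta\setminus\Delta_{\theta'}$ begin with $v$, while $\theta'$ begins with $v'$. Hence (A.2) is negative on $\Delta_\theta\setminus\Delta_{\theta'}$. In the same way, it is positive on $\Delta_{\theta'}\setminus\Delta_\theta$. So $r_{\theta'}-r_\theta$ has the sign of (A.2) everywhere, and this sign is nondecreasing.

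Next, $r_\theta(\Omega)\le1-n<0$. The likelihood-weighted sum of $r_\theta$ is at most $1-q/2\le0$ for $s$, and at most $q+\tfrac12-n<0$ for $s'$. We have therefore defined a receiver $(j,T)$ to whom (A.1) applies.

The cell of $s'$ contains state $2$ and yields no gain. The cell $B$ of $s$ contains state $1$. Say that $B$ *serves* $(j,T)$ if its cutoff states are exactly those from $j$ upward and it contains $\Delta_\theta$ for some leaf $\theta$. In that case $\max_\theta\bar r_\theta(B)=1/2$, and otherwise this maximum is at most $-1/2$. Hence $F_s(B)\in[\tfrac12,1]$ if $B$ serves $(j,T)$, and $F_s(B)=0$ if it does not.

**A tailored code.** With probability $1/2$, let $B=\{1\}\cup C_\theta$ for a uniformly chosen leaf $\theta$. A state $(z,\ell)$ belongs to $\Delta_\theta$ for at most a $K^{-\ell}$ fraction of the leaves, so no likelihood is exceeded. Every state has at most $1/2$ of its likelihood of $s$ left, and we place this remainder on the complementary event. Receiver $(j,T)$ then gains at least $1/4$.

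**A common code.** Fix any set $B$ of states. Let $B_\ell=\{z:(z,\ell)\in B\}$ and $\beta_\ell=|B_\ell|/K^{2b}$. We claim that, over the random tree,

$$
\Pr[\Delta_\theta\subseteq B\text{ for some leaf }\theta]\le K^{-1/2}\sum_{\ell=1}^bK^\ell\beta_\ell+2^{-b}K^b\beta_b. \tag{A.3}
$$

Call a string *$\ell$-full* if all its extensions to length $2b$ lie in $B_\ell$. Call it *$\ell$-dense* if at least a $K^{-1/2}$ fraction of them do.

Choose a uniform leaf of the random tree, and extend it by uniform digits to a string $Z$ of length $2b$. Then $Z$ is uniform and independent of $e$. Its prefix of length $e_\ell-1$ is a uniformly chosen level-$\ell$ stem. By Markov's inequality, the expected number of $\ell$-dense level-$\ell$ stems is at most $K^{\ell-1}K^{1/2}\beta_\ell$. Summing over $\ell$ gives the first term in (A.3).

Suppose that there is no such stem at any level and that $\Delta_\theta\subseteq B$. Then $\theta$ is *tight*: for every $\ell$, the level-$\ell$ node on its path is $\ell$-full and the corresponding stem is not.

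If the chosen leaf is tight, then $Z\in B_b$, and each $e_\ell$ equals the length of the shortest $\ell$-full prefix of $Z$. Given $Z$, at most one profile has this property. The chosen leaf is therefore tight with probability at most $2^{-b}\beta_b$. The expected number of tight leaves is at most $2^{-b}K^b\beta_b$, which proves (A.3).

Now let $B$ be the cell of $s$ in an arbitrary code. Then $\mathbb E\beta_\ell=K^{-\ell}/2$. Since $K^{-1/2}=2^{-b}$, the right side of (A.3) has expectation $(b+1)2^{-b-1}$.

Each $B$ has the correct cutoff states for at most one $j$. Averaging over $T$ and a uniform $j$, some receiver gains at most $(b+1)2^{-b-1}/N$. Comparing with the tailored gain of at least $1/4$ gives

$$
P(f)\ge\frac{N2^b}{2(b+1)}\ge\frac{n2^b}{4(b+1)}.
$$

Finally, the largest admissible $b$ is $\tfrac12\sqrt{\log_2n}-O(1)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

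Identify $Q$ with $\{1,\dots,|Q|\}$. Write $b=b_n$ and $K=2^b$, so that $K^b\ge n$. The *level* of $\omega$ is the least integer $\ell\ge0$ with $p_\omega\ge K^{-\ell}$. It is at most $b$.

**The construction.** A *profile* is a nonincreasing sequence $e\in\{0,\dots,b+1\}^b$. There are $\binom{2b+1}{b}\le4^b$ profiles. Draw one uniformly, and independently draw a uniform shift $\xi\in\{0,\dots,K^{b+1}-1\}$.

For each $\ell$ with $e_\ell>0$, partition the integers into the *level-$\ell$ blocks* $[\xi+iK^{e_\ell},\,\xi+(i+1)K^{e_\ell})$, $i\in\mathbb Z$. Each block lies in one block of every earlier level, and we call these its ancestors. Blocks of different levels count as distinct even if they coincide as sets.

Mark each block independently with probability $1/K$. A block is *alive* if it and all its ancestors are marked. Let $R_0$ contain every element of level $0$, and every element of level $\ell\ge1$ that lies in an alive level-$\ell$ block. An element $\omega$ of level $\ell$ belongs to $R_0$ with probability at most $K^{-\ell}\le p_\omega$.

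Let $R$ be the union of $\kappa$ independent copies of $R_0$. Then $\Pr[\omega\in R]\le\kappa p_\omega$. Fix a family as in the lemma. It suffices to show that $R_0$ contains a member with probability at least $M/\kappa$, because $R$ then does so with probability at least $1-\exp(-M)\ge M/2$.

**A bound on intervals.** For a member $\Delta$ and $1\le\ell\le b$, let $J_\ell(\Delta)$ be the smallest integer interval containing the elements of $\Delta$ of level at least $\ell$. It may be empty. We claim that, for any integer $y$, the total weight $W$ of the members with $y\in J_\ell(\Delta)$ satisfies

$$
W\le4K^{1-\ell}. \tag{B.1}
$$

This can be deduced from Lemma 2.5 of Keszegh and Pálvölgyi (2019), but a direct argument is short. Take two such members. One of the endpoints of their two intervals must belong to both members. Otherwise, the larger left endpoint would lie strictly between the endpoints of the other interval, violating ABA-freeness.

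Every endpoint has level at least $\ell$, so the members containing it have weight less than $K^{1-\ell}$. Counting ordered pairs of members by weight gives $W^2\le2\cdot W\cdot2K^{1-\ell}$, which proves (B.1).

**Fitting members.** Define the profile of a member $\Delta$ as follows. Set $e_\ell(\Delta)=0$ if $J_\ell(\Delta)$ is empty. Otherwise, let $e_\ell(\Delta)$ be the integer satisfying

$$
K^{e_\ell(\Delta)-2}<|J_\ell(\Delta)|\le K^{e_\ell(\Delta)-1}.
$$

Say that $\Delta$ *fits* if its profile is the drawn profile and each nonempty $J_\ell(\Delta)$ lies in a single level-$\ell$ block. Given the correct profile, each of these intervals is cut with probability at most $1/K$. Since $b/K\le1/2$, the total weight $M'$ of fitting members satisfies $\mathbb EM'\ge M/(2\cdot4^b)$.

**The second moment.** Condition on $e$ and $\xi$, and suppose $M'>0$. Let $\bar\ell$ be the number of positive entries of $e$. Each fitting member determines a chain of $\bar\ell$ nested blocks. It is contained in $R_0$ if all these blocks are marked.

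If a member's chain passes through a given level-$\ell$ block, its interval $J_\ell$ covers more than a $K^{-2}$ fraction of that block. By (B.1), such members have total weight at most $4K^{3-\ell}$.

Let $V$ be $K^{\bar\ell}$ times the weight of the fitting members whose chains are entirely marked. Then $\mathbb EV=M'$. Two chains that share exactly $\ell$ blocks are both entirely marked with probability $K^{\ell-2\bar\ell}$. Hence

$$
\mathbb EV^2\le M'\Big(M'+\sum_{\ell=1}^{\bar\ell}K^\ell\cdot4K^{3-\ell}\Big)\le5bK^3M'.
$$

By the Cauchy–Schwarz inequality, $\Pr[V>0]\ge M'/(5bK^3)$. Averaging over $e$ and $\xi$ gives the lower bound $M/(10b\cdot32^b)=M/\kappa$. ∎

### B.2 Proof of Theorem 3

Put $\delta_\omega=\sum_{d\in D}f(d|\omega)$ and $\sigma_\omega=\sum_{s\in S}f(s|\omega)$. Both $\delta_\omega$ and $\delta_\omega+\sigma_\omega$ are weakly decreasing. The proof never uses the non-monotonicity of the messages in $S$. We therefore treat secrecy alone as the case $S=X$ and $D=I=\emptyset$.

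In every deniable code, the cell of $d\in D$ equals $\{1,\dots,\omega\}$ with probability $f(d|\omega)-f(d|\omega+1)$, where $f(d|n+1)=0$. The case of $I$ is symmetric. These messages therefore contribute the same nonnegative amount to (1) under all deniable codes. It is enough to compare the contributions $G^S$ of the messages in $S$.

We construct deniable codes and positive weights such that, for every receiver, the weighted sum of their values of $G^S$ is at least the value under any *rival* deniable code. Mixing our codes in proportion to the weights then shows that the price is at most the total weight.

Fix a receiver and a rival. For each rival cell $B$ of a message $s\in S$ with $F_s(B)>0$, fix a maximizing action $a$. Call the cell *upward* if $a>a_s$. Its *pivot* is the lowest $j\in B$ with $r_s(a,j)>0$. Let $\Gamma_{j,s}$ be the expected contribution of the upward cells with pivot $j$ and message $s$.

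We treat only upward cells. Downward cells are handled by reversing the orders of states and actions and exchanging $D$ and $I$. This doubles the total weight.

For a given pivot $j$, define

$$
v_s(a,\omega)=\begin{cases}r_s(a,\omega)&\text{if }\omega\ge j,\\ \min\{r_s(a,\omega),0\}&\text{if }\omega<j,\end{cases}\qquad
c_{\omega,s}=\begin{cases}f(s|\omega)&\text{if }\omega\ge j,\\ \sigma_\omega-f(s|\omega)&\text{if }\omega<j.\end{cases}
$$

We always have $v_s\le r_s$. If $a$ is the action of an upward cell with pivot $j$, then $v_s(a,\cdot)=r_s(a,\cdot)$ on that cell. By single crossing, we then also have $v_s(a,\omega)>0$ for every $\omega\ge j$.

Also define

$$
\lambda_\omega=\delta_\omega-\delta_j\quad(\omega<j),\qquad w_\omega=\min\{\sigma_j,\dots,\sigma_\omega\}\quad(\omega\ge j).
$$

In a deniable codeword, the states assigned to $D$, $S$, and $I$ form consecutive intervals. Every deniable code therefore satisfies

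$$
\Pr[\psi(\omega)\in D,\ \psi(j)\in S]\le\lambda_\omega\quad(\omega<j),\qquad
\Pr[\psi(\omega)\in S,\ \psi(j)\in S]\le w_\omega\quad(\omega\ge j). \tag{B.2}
$$

States with $\sigma_j=0$ belong to no cell of a message in $S$, so we skip them as values of $j$.

**Lemma B.1.** *Fix $j$. There are a uniform variable $t\in[0,1)$ and a random map $\gamma:\Omega\to\{D,S,I\}$ with the following properties.*

*(a) We have $\gamma(j)=S$ if and only if $t<\sigma_j$. On this event, a state $\omega\ge j$ has $\gamma(\omega)=S$ whenever $t<w_\omega$. On the same event, a state $\omega<j$ has $\gamma(\omega)=D$ if $t<\lambda_\omega$, and $\gamma(\omega)=S$ otherwise.*

*(b) For each $\omega$, let $(E_{\omega,s})_{s\in S}$ be disjoint events contained in $\{\gamma(\omega)=S\}$, with $\Pr[E_{\omega,s}]\le c_{\omega,s}$. They may depend on additional randomness. Then there is a deniable code with $\psi(\omega)\in\gamma(\omega)$ such that, on $E_{\omega,s}$, we have $\psi(\omega)=s$ if $\omega\ge j$ and $\psi(\omega)\ne s$ if $\omega<j$.*

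*Proof.* Work on $[0,1)$ with Lebesgue measure. Let $\gamma(\omega)=D$ on $[0,\delta_\omega)$, let $\gamma(\omega)=S$ on a set $T_\omega$ of measure $\sigma_\omega$, and let $\gamma(\omega)=I$ elsewhere. For $\omega\le j$, take $T_\omega=[\delta_\omega,\delta_\omega+\sigma_\omega)$. For $\omega>j$, choose $T_\omega$ inductively so that

$$
[\delta_j,\delta_j+w_\omega)\subseteq T_\omega\subseteq T_{\omega-1}\cup[\delta_\omega,\delta_{\omega-1}).
$$

This is possible because the left set lies in $T_{\omega-1}$ and has measure at most $\sigma_\omega$, while the right set has measure at least $\sigma_\omega$. The map $\gamma$ is nondecreasing in the order $D<S<I$. Letting $t$ be the sample point minus $\delta_j$, modulo one, gives (a).

For (b), suppose $\gamma^{-1}(D)=\{1,\dots,\omega\}$. Assign one message $d$ to this whole set, with probability proportional to $f(d|\omega)-f(d|\omega+1)$. Treat $I$ symmetrically. By telescoping, the marginals on $D\cup I$ are correct, and the cells of these messages are lower and upper sets as required.

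Assign the messages in $S$ one state at a time. For $\omega\ge j$, assign $s$ on $E_{\omega,s}$, and distribute the unused likelihoods over the rest of $\{\gamma(\omega)=S\}$.

For $\omega<j$, we face a transportation problem. Its sources are the events $E_{\omega,s}$ and the rest of $\{\gamma(\omega)=S\}$. Its sinks are the messages $s$, with demands $f(s|\omega)$. The only forbidden routes go from $E_{\omega,s}$ to $s$. Every nonempty set of sources other than a single $E_{\omega,s}$ reaches all sinks. Hall's condition therefore reduces to $\Pr[E_{\omega,s}]\le\sigma_\omega-f(s|\omega)$, which is assumed. ∎

In the applications below, any event $E_{\omega,s}$ that is not specified is empty.

**Step 1: Light messages.** Call $s\in S$ *heavy* if $f(s|\omega)>\sigma_\omega/2$ for some $\omega$, and *light* otherwise. Each state makes at most one message heavy, so at most $k$ messages are heavy.

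Let $\bar r_{\omega,s}=\max_{a\ge a_s}r_s(a,\omega)\ge0$. The rival's upward cells with light messages contribute at most

$$
\sum_j\ \sum_{s\text{ light}}f(s|j)\,\bar r_{j,s}.
$$

Fix $j$, and independently draw a message $s^*$ with probabilities $f(s|j)/\sigma_j$. For light $s$ and $\omega\le j$, set

$$
E_{\omega,s}=\{s^*=s,\ \gamma(j)=\gamma(\omega)=S\}.
$$

Then $\Pr[E_{j,s}]=f(s|j)$. For $\omega<j$, lightness gives $\Pr[E_{\omega,s}]\le\sigma_\omega/2\le c_{\omega,s}$. Lemma B.1 yields a code in which $j$ is the lowest state in the cell of $s$ on $E_{j,s}$. By single crossing, that cell is worth at least $\bar r_{j,s}$. These codes, each with weight one, account for all light messages.

**Step 2: A fixed action set.** Fix $j$ and a heavy message $s$. Apply Lemma B.1 with

$$
E_{\omega,s}=\begin{cases}\{t<\min(c_{\omega,s},w_\omega)\}&\text{if }\omega\ge j,\\ \{t<\sigma_j,\ \lambda_\omega\le t<\lambda_\omega+c_{\omega,s}\}&\text{if }\omega<j.\end{cases}
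$$

Consider the rival's upward cells with pivot $j$, message $s$, and a given action $a$. Suppose they have total probability $M>0$, and note that $M\le f(s|j)$. By (B.2), the probability of such a cell containing $\omega$ is:

- at most $\min\{M,c_{\omega,s},w_\omega\}$ if $\omega\ge j$;
- at least $\max\{M-\lambda_\omega-c_{\omega,s},0\}$ if $\omega<j$.

In our code, the probability that $t<M$ and the cell of $s$ contains $\omega$ satisfies the reverse inequalities. Given the signs of $v_s(a,\cdot)$, choosing $a$ on this event earns at least the contribution of those rival cells.

There are at most $|A|-1$ actions above $a_s$, so our code satisfies $(|A|-1)G^S\ge\Gamma_{j,s}$. Including Step 1 and both directions, the total weight is at most $2n(1+k(|A|-1))\le2|A|nk$.

Under secrecy alone, $\gamma\equiv S$, $\lambda_\omega=0$, and $w_\omega=1$. Divide $[0,1)$ into intervals of lengths $f(s|j)$, one for every message $s$. On each interval, carry out the construction for its message, measuring $t$ from the left endpoint. One code then satisfies $|A|\,G^S\ge\sum_s\Gamma_{j,s}$, and the total weight is at most $2|A|n$. This proves part 3.

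**Step 3: The code for arbitrary action sets.** Fix $j$. For a message $s$, let $\tau$ range over the numbers $1,\frac12,\frac14,\dots$ that are at most $f(s|j)$. Define

$$
Q_{s,\tau}=\{\omega:c_{\omega,s}\ge\tau/n\},\qquad p_\omega=c_{\omega,s}/\tau.
$$

Give $Q_{s,\tau}$ the *rotated order* $j,j+1,\dots,n,1,\dots,j-1$. We use two versions of a random set $R_{s,\tau}$, drawn independently of everything else, with associated constants $\Lambda$ and $\chi$.

- For part 1, let $R_{s,\tau}=Q_{s,\tau}$, $\Lambda=n$, and $\chi=1$.
- For part 2, take $R_{s,\tau}$ from Lemma 1, and let $\Lambda=\Lambda_n$ and $\chi=1/2$.

In both versions, $R_{s,\tau}$ contains a member of any family as in Lemma 1 with probability at least $\chi M$. Moreover,

$$
\sum_\tau\frac\tau2\Pr[\omega\in R_{s,\tau}]\le\Lambda c_{\omega,s}. \tag{B.3}
$$

In the first version, this is a geometric sum over $\tau\le nc_{\omega,s}$. In the second, the terms with $\tau\le c_{\omega,s}$ total at most $c_{\omega,s}$. At most $\lceil\log_2n\rceil\le b_n^2$ other terms are nonzero, and each is at most $\kappa c_{\omega,s}/2$. Since $\Lambda_n=\kappa b_n^2$, (B.3) follows.

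Let $\eta=1/\max\{k,\Lambda\}$. Independently select at most one heavy message $s^*$, each with probability $\eta$. For heavy $s$, define

$$
Z_{s,\tau}=\{s^*=s,\ \tau/2\le t<\tau\},\qquad
E_{\omega,s}=\bigcup_\tau\big(Z_{s,\tau}\cap\{\omega\in R_{s,\tau},\ \gamma(\omega)=S\}\big).
$$

The events $Z_{s,\tau}$ are disjoint and have probability $\eta\tau/2$. By (B.3), $\Pr[E_{\omega,s}]\le c_{\omega,s}$. Let $\psi_j$ be the code given by Lemma B.1.

Under secrecy alone, take $\eta=1/\Lambda$ and treat every message in this way. Let the $Z_{s,\tau}$ be any disjoint events of probability $\eta\tau/2$, independent of the random sets. Such events exist because $\sum_s\sum_\tau\tau/2\le\sum_sf(s|j)=1$.

In Steps 4–6, we show that each treated message $s$ contributes at least $\eta\chi\Gamma_{j,s}/12$ to the gain from $\psi_j$.

**Step 4: Sorting the rival's cells by scale.** Represent the rival's codeword $\psi$ as a step function of a uniform variable $\theta\in[0,1)$. Consider the values of $\theta$ at which the cell of $s$ is upward with pivot $j$. Write $a_\theta$ for its action, and let

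$$
\Delta_\theta=\{\omega\ge j:\psi(\omega)=s\}\cup\{\omega<j:\psi(\omega)\in S\setminus\{s\}\}.
$$

Each $\omega$ belongs to $\Delta_\theta$ with probability at most $c_{\omega,s}$. The *scale* of $\theta$ is the largest of $1,\frac12,\frac14,\dots$ that exceeds none of the following positive numbers:

1. $f(s|j)$;
2. $nc_{\omega,s}$, for $\omega\in\Delta_\theta$;
3. $\lambda_\omega$, for $\omega<j$ with $\psi(\omega)\in D$;
4. $w_\omega$, for $\omega\ge j$ with $\psi(\omega)\in S$.

Let $\Theta_\tau$ be the set of $\theta$ with scale $\tau$. We claim that $\Pr[\Theta_\tau]\le6\tau$. On $\Theta_\tau$, one of the listed numbers is less than $2\tau$. If $f(s|j)<2\tau$, the claim is immediate.

Otherwise, each of the other three items accounts for probability at most $2\tau$. For item 2, this is a union bound over states. For item 3, apply (B.2) to the lowest $\omega<j$ with $\lambda_\omega<2\tau$. For item 4, apply (B.2) to the lowest $\omega\ge j$ with $w_\omega<2\tau$. This proves the claim.

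Fix $\tau$ with $\Pr[\Theta_\tau]>0$, and put

$$
L=\{\omega<j:\lambda_\omega<\tau\},\qquad U=\{\omega\ge j:w_\omega\ge\tau\}.
$$

Take $\theta\in\Theta_\tau$. By item 3, every state of $L$ is assigned a message in $S$. By item 4, every member of the cell of $s$ from $j$ upward lies in $U$. Let $B_\theta$ be the intersection of this cell with $L\cup U$. The cell is then worth at most $\sum_{\omega\in B_\theta}v_s(a_\theta,\omega)$. Moreover, $B_\theta\,\triangle\,L=\Delta_\theta\cap(L\cup U)$, where $\triangle$ denotes symmetric difference.

**Step 5: Rearrangement.** Order $\Theta_\tau$ first by $a_\theta$ and then by $\theta$, and denote this order by $\prec$. For each $\omega\in L\cup U$, rank $\Theta_\tau$ by $u(a_\theta,\omega)$, breaking ties in favor of the $\prec$-larger element.

Replace $\{\theta:\omega\in B_\theta\}$ by an upper set of this ranking with the same measure. Use the empty set if the measure is zero, and all of $\Theta_\tau$ if it is full. Call the resulting sets of states $\tilde B_\theta$, and let

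$$
g_\theta=\sum_{\omega\in\tilde B_\theta}v_s(a_\theta,\omega),\qquad\tilde\Delta_\theta=\tilde B_\theta\,\triangle\,L.
$$

For each $\omega$, the quantity $v_s(a,\omega)$ is a nondecreasing function of $u(a,\omega)$. Hence $\int_{\Theta_\tau}g_\theta\,d\theta$ is at least the contribution of $\Theta_\tau$ to $\Gamma_{j,s}$.

For $\omega\in L\cup U$, the events $\omega\in\tilde\Delta_\theta$ and $\omega\in\Delta_\theta$ have the same measure within $\Theta_\tau$. This measure is at most $c_{\omega,s}$. By item 2, it is zero outside $Q_{s,\tau}$, so $\tilde\Delta_\theta\subseteq Q_{s,\tau}$.

We now show that the family $(\tilde\Delta_\theta)$ is ABA-free in the rotated order. Take $\theta\prec\theta'$. By single crossing, there is $\omega^*\in\{1,\dots,n+1\}$ such that state $\omega$ ranks $\theta'$ above $\theta$ if and only if $\omega\ge\omega^*$. Therefore

$$
\tilde B_\theta\setminus\tilde B_{\theta'}\subseteq\{\omega<\omega^*\},\qquad\tilde B_{\theta'}\setminus\tilde B_\theta\subseteq\{\omega\ge\omega^*\}.
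$$

Let $J=\{\omega:\min(j,\omega^*)\le\omega<\max(j,\omega^*)\}$. Taking the symmetric difference with $L$ exchanges the two set differences below $j$. Hence $\tilde\Delta_\theta\setminus\tilde\Delta_{\theta'}$ lies in $J$, and $\tilde\Delta_{\theta'}\setminus\tilde\Delta_\theta$ lies outside $J$. Since $J$ is an initial or final segment of the rotated order, the family is ABA-free.

**Step 6: Comparison.** Let $B^*$ be the cell of $s$ under $\psi_j$. On $Z_{s,\tau}$, we have $\gamma=S$ on $U$, and $\gamma=D$ at all states below $j$ outside $L$. This follows from Lemma B.1(a), and it is trivial under secrecy alone.

Suppose also that $R_{s,\tau}\supseteq\tilde\Delta_\theta$ for some $\theta\in\Theta_\tau$. Then $B^*$ contains $\tilde B_\theta\cap U$, and its members below $j$ lie in $\tilde B_\theta\cap L$. The signs of $v_s$ give

$$
F_s(B^*)\ge\sum_{\omega\in B^*}v_s(a_\theta,\omega)\ge g_\theta.
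$$

For $y\ge0$, consider the sets $\tilde\Delta_\theta$ with $g_\theta>y$, weighted by $d\theta/(6\tau)$. By Steps 4 and 5, this family meets the conditions of Lemma 1. Thus

$$
\Pr[F_s(B^*)>y\mid Z_{s,\tau}]\ge\frac{\chi}{6\tau}\Pr[\theta\in\Theta_\tau,\ g_\theta>y].
$$

Integrating over $y\ge0$ and multiplying by $\Pr[Z_{s,\tau}]=\eta\tau/2$ yields

$$
\mathbb E\big[F_s(B^*)\mathbf 1_{Z_{s,\tau}}\big]\ge\frac{\eta\chi}{12}\int_{\Theta_\tau}g_\theta\,d\theta.
$$

Summing over $\tau$ proves the claim made at the end of Step 3.

**Step 7: Total weight.** Give each $\psi_j$ the weight $12/(\eta\chi)$, include the codes of Step 1, and count both directions. In the first version, $\eta=1/n$, and the total weight is at most

$$
2n(1+12n)\le25n^2.
$$

In the second version, it is at most

$$
2n\big(1+24\max\{k,\Lambda_n\}\big)\le50\,n\max\{k,\Lambda_n\}.
$$

Under secrecy alone, Step 1 is not needed, and the total weight is at most $48\,n\Lambda_n$. This proves parts 1 and 2. ∎

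### B.3 Proof of Corollary 1

The first row is CKT's Theorem 3. All other upper bounds follow from our Theorem 3.

For $n\ge8$ and $2\le m\le n$, apply Theorem 1 with $\min\{m,\lfloor n/4\rfloor\}$ non-monotone messages. This gives a price of at least $mn/16$ for every $A$. Theorem 2 supplies the other term in the second row, and the larger of two lower bounds is at least half their sum.

For $n\ge6$, choose an integer $m\ge2$ within $1/2$ of $n/4$. Theorem 1 then gives

$$
m(n-2m)=\frac{n^2}{8}-2\Big(m-\frac n4\Big)^2\ge\frac{n^2-4}{8}.
$$

The lower bounds in the last row are Proposition 1 and Theorem 2. ∎
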